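# Annealed kernel resampling for planar Markov random fields with arbitrarily strong interactions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Markov random fields on $\mathbb Z^2$ with values in an interval or a finite set, defined by a translation invariant Lipschitz potential of finite range. A replicate of one observed square is built by $m$ parallel sweeps. Each sweep adds Gaussian noise of random variance and moves every pixel by a kernel regression on a weighted window centered at that pixel. Suppose that the weights decay logarithmically and that $m$ and the window grow at suitable slow rates. Then, starting from pure noise, the specific relative entropy of the replicate tends to zero almost surely, with no contraction, mixing or uniqueness condition. In particular the replicate converges weakly to the stationary Gibbs measure when there is only one. Started from an arbitrarily faint copy of the sample, the scheme recovers any ergodic phase. The number of sweeps is polynomial in the inverse accuracy, but our rate in the sample size is very slow.

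**AMS 2000 subject classifications:** Primary 62M40; secondary 62G08, 62G09, 60K35.

**Keywords and phrases:** Random fields, texture synthesis, kernel regression, diffusion sampling, phase transition.

## 1. Introduction

Pixel-based texture synthesis chooses the value of a site by comparing a window around it with all the windows of an observed picture. Levina & Bickel [17] interpreted the algorithm of Efros & Leung [5] as a kernel regression and proved its consistency for fields having a unilateral Markov property. Truquet [24] removed the unilateral property by inserting the kernel estimator into a Gibbs sampler. His theorem for replicates of unbounded size requires a mixing sample and Dobrushin's contraction condition, hence very weak interactions.

Visibly structured textures lie outside this regime, as do the examples of pairwise interactions simulated in [24]. For such textures the Gibbs sampler can be trapped for a long time, and one resorts to annealing. Paget & Longstaff [20] gradually increase the confidence given to the pixels in the kernel weights, a device which is used but not analyzed in [24]. Diffusion samplers rest on a similar idea. Kamb & Ganguli [14] showed that the best local and translation equivariant denoiser for a training set is a kernel regression on centered windows, that is, a non-local means estimator [4].

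We ask whether annealed kernel regression on centered windows can resample every planar Markov field, however strong its interactions. We prove that it can, for finite range Lipschitz potentials, after two changes to the usual diffusion scheme. Each change answers one difficulty.

The first difficulty is the small number of sweeps. Bounds for diffusion samplers without smoothness assumptions, such as [2], control the relative entropy of the target with respect to the output. When this entropy is only $o(1)$ per site, most outputs may still be atypical for the target. The variational principle requires the opposite entropy. We bound it for every bounded target distribution when the variance of the noise added at each sweep is exponentially distributed (Theorem 3).

The second difficulty is that neighboring pixels use different windows. Without decay of correlations, the edge of a window can decide the phase at its center, and neighbors may be pushed towards incompatible patterns. The guarantees for local denoisers that we know of assume that distant pixels have little influence, through log-concavity or a decay of conditional mutual information [10, 13, 26]. We make no such assumption. We show instead that neighboring windows give nearly the same posterior distribution, on average, when the discrete Laplacian of the window weights has small total mass (Proposition 1). Such weights exist because the planar random walk is recurrent.

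Our results concern this annealed scheme. They say nothing about the invariant distribution of the sampler of [24], or about flat windows. They describe finite dimensional distributions and entropy per site, not the distribution of normalized sums. We also claim no advantage in rate over block resampling [22]: the object of study is pixelwise regression, which involves no grid of blocks.

Section 2 fixes the model and recalls earlier results. The algorithm and the theorems are in Section 3, and Section 4 applies them to pairwise interactions. All proofs are gathered in the Appendix.

## 2. Markov random fields and the approximated Gibbs sampler

### 2.1. The model

The state space $S$ is either $[-1,1]$ with Lebesgue measure $\lambda$, or a finite subset of $[-1,1]$ with counting measure $\lambda$. We write $B_r=\{u\in\mathbb Z^2:\|u\|_\infty\le r\}$, and $u\sim u'$ for nearest neighbors. The following assumption holds throughout.

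**(A)** The potential $\Phi=\{\phi_A:S^A\to\mathbb R\}$ is translation invariant, each $\phi_A$ is Lipschitz, and $\phi_A=0$ when the $\|\cdot\|_\infty$-diameter of $A$ exceeds an integer $o$.

For a finite set $V$, let
$$\mu_V(dx_V|x_{V^c})\propto\exp\Big(\sum_{A\cap V\ne\emptyset}\phi_A(x_A)\Big)\lambda^V(dx_V),\qquad \pi_V(dx_V)\propto\exp\Big(\sum_{A\subset V}\phi_A(x_A)\Big)\lambda^V(dx_V).$$
The set $\mathcal G(\Phi)$ of Gibbs measures consists of the distributions having the conditional distributions $\mu_V$.

Denote relative entropy by $H(\alpha|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$. For a stationary distribution $\nu$ with marginals $\nu_R$, the limit
$$h(\nu)=\lim_{R}\frac{H(\nu_R|\pi_R)}{|R|}$$
exists along growing squares. It is the specific relative entropy of $\nu$ with respect to any element of $\mathcal G(\Phi)$. The variational principle states that
$$h(\nu)=0\iff\nu\in\mathcal G(\Phi).\tag{2.1}$$
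These facts can be found in Georgii [9], Chapter 15.

We observe $X\sim\mu\in\mathcal G(\Phi)$ on $J_n=\{1,\dots,n\}^2$. Neither $\Phi$ nor $o$ is known.

### 2.2. Known consistency results

The scheme of [24] estimates the one point conditional distribution by kernel regression and runs the resulting Markov chain to equilibrium on a rectangle. Under Dobrushin's condition with constant $\alpha<1$, the error of the invariant distribution on Lipschitz observables is at most $(1-\alpha)^{-1}$ times the estimation error. For finite $S$, Lin, Smith & Zhao [18] give a relative entropy bound for such perturbed samplers under a factorization of entropy, which holds under strong spatial mixing. For the exact dynamics of the Ising model, Holley [12] showed at all temperatures that $h$ decreases and that stationary initial distributions approach $\mathcal G(\Phi)$. His argument gives no polynomial bound on the number of sweeps.

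## 3. An annealed resampling algorithm for a general Markov-Gibbs model

### 3.1. Principle

A *weight function of radius $r\ge1$* is a map $w:\mathbb Z^2\to[0,1]$ with $w(0)=1$ which vanishes outside $B_r$. We set
$$\Delta w(u)=\sum_{u'\sim u}\big(w(u')-w(u)\big),\qquad\kappa=\sum_{u\in\mathbb Z^2}|\Delta w(u)|.$$

Let $\tilde X$ be the periodic extension of the sample, and let $P_n$ be the law of a uniformly chosen translate of $\tilde X$. For $y\in\mathbb R^{\mathbb Z^2}$ and $t\ge0$, define
$$M_s(t,y)=\frac{\sum_{a\in J_n}\tilde X_a\exp\Big(\sum_uw(u)\big(y_{s+u}\tilde X_{a+u}-\frac t2\tilde X_{a+u}^2\big)\Big)}{\sum_{a\in J_n}\exp\Big(\sum_uw(u)\big(y_{s+u}\tilde X_{a+u}-\frac t2\tilde X_{a+u}^2\big)\Big)}.\tag{3.1}$$
For $t>0$, this is the kernel regression of the central pixel on the weighted window, evaluated at the picture $y/t$. The kernel is Gaussian with bandwidth $t^{-1/2}$.

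We also need a map $\chi:\mathbb R\to S$. If $S$ is finite, $\chi(x)$ is a point of $S$ nearest to $x$. If $S=[-1,1]$, $\chi$ is the $4$-periodic function equal to $x$ on $[-1,1]$ and to $2-x$ on $[1,3]$.

**The annealed resampling algorithm**

Choose $m\ge1$, a weight function $w$ and $t_0\in[0,1]$. Put
$$T=m^{1/3},\qquad\delta=T/m,\qquad t_j=t_0+j\delta .$$
Draw independently $X'\sim P_n$, standard Gaussian white noises $\xi_0,\dots,\xi_{m+1}$ on $\mathbb Z^2$, and exponential variables $v_1,\dots,v_m$ with mean $\delta$. Each $v_j$ is common to all sites.

1. Set $Y_0=t_0X'+\sqrt{t_0}\,\xi_0$.
2. For $j=1,\dots,m$, set
$$Z_j=Y_{j-1}+\sqrt{v_j}\,\xi_j,\qquad b_j=M(t_{j-1},Z_j),\qquad Y_j=Z_j+\delta b_j.\tag{3.2}$$
3. With $\tau_j=v_1+\dots+v_j$ and $D=\max_{1\le j\le m}\big(\tau_j-(j-1)\delta\big)$, set
$$U=Y_m-Y_0+\sqrt{D+T-\tau_m}\;\xi_{m+1}.\tag{3.3}$$
Return $X_s^*=\chi(U_s/T)$ for $s\in\mathbb Z^2$.

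We denote by $\nu^*$ the law of $X^*$ given the sample. It is stationary. Its restriction to any rectangle can be simulated exactly by working with a margin of $mr$ sites. When $t_0=0$, the algorithm starts from pure noise and uses the sample only through (3.1).

If each $v_j$ is replaced by $\delta$, then (3.2) is an Euler scheme for diffusion sampling, written in the coordinates of stochastic localization [6, 7].

### 3.2. Consistency results

**Theorem 1.** *Assume* **(A)**. *There is a constant $C$, depending only on $\Phi$ and $S$, with the following property. Let $\mu$ be any element of $\mathcal G(\Phi)$, and suppose that $m^6\kappa\le1$ and $(2r+1)^2\le\log n$. Then, with probability at least $1-Cn^{-3}$,*
$$h(\nu^*)\le2t_0+C\varepsilon,\qquad\text{where }\ \varepsilon=m^{-1/6}+m^7\kappa+\frac{mr^2}{\log n}.$$

Now let $m$ and $w$ depend on $n$ in such a way that
$$m\to\infty,\qquad m^7\kappa\to0,\qquad\frac{mr^2}{\log n}\to0.\tag{3.4}$$
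Section 3.5 gives such a choice, which does not depend on the field.

**Theorem 2.** *Assume* **(A)** *and (3.4), and let $\mu\in\mathcal G(\Phi)$.*

1. *Let $t_0=0$. Almost surely, $h(\nu_n^*)\to0$ and every weak cluster point of $(\nu_n^*)$ is a stationary element of $\mathcal G(\Phi)$. If there is only one such element, $\nu_n^*$ converges weakly to it.*
2. *Fix any $t_0\in(0,1]$, and suppose that $\mu$ is stationary and ergodic. Almost surely, $\nu_n^*\to\mu$ weakly and $\limsup_nh(\nu_n^*)\le2t_0$, whether or not there is a phase transition.*

**Notes**

1. Theorem 1 and the first part of Theorem 2 do not require a stationary sample.
2. With $t_0=0$, a relative entropy $\eta$ per site is reached in $O(\eta^{-6})$ sweeps once $\kappa$ is small enough and $n$ is large enough. This number does not depend on the size of the replicate.
3. The quantity $h(\nu)$ is a weakly continuous function of $\nu$ minus the specific entropy of $\nu$. So when $\nu_n^*$ converges in the first part, its specific entropy also converges to that of the limit. Repeating the sample periodically would give the right local frequencies without this property.

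### 3.3. The role of the random variances

For a probability measure $\pi$ on $[-1,1]^V$, with $V$ finite, define
$$F_t^\pi(y)=\log\int e^{\langle y,x\rangle-t|x|^2/2}\,\pi(dx),\qquad\pi_{t,y}(dx)=e^{\langle y,x\rangle-t|x|^2/2-F_t^\pi(y)}\,\pi(dx).$$
If $X\sim\pi$ and $\xi$ is an independent standard Gaussian vector, then $\pi_{t,y}$ is the law of $X$ given $tX+\sqrt t\,\xi=y$. The next result involves no Markov property. We write $\mathcal L(\cdot)$ for the law of a random variable.

**Theorem 3.** *Let $\pi$ be any probability measure on $[-1,1]^V$, and let $T\ge1$, $m\ge1$, $\delta=T/m$. Run (3.2)–(3.3) in $\mathbb R^V$ with $t_0=0$ and $Y_0=0$, taking for $b_j$ the mean of $\pi_{t_{j-1},Z_j}$. Then*
$$H\Big(\mathcal L(U/T)\,\Big|\,\mathcal L\big(X+\xi/\sqrt T\big)\Big)\le\frac{6T}{\sqrt m}\,|V|.$$

The proof bounds the increase of $F^\pi$ due to the move $\delta b_j$ by Jensen's inequality, at the cost of the posterior variance at $Z_j$. The preceding noise increases $F^\pi$ by a time integral of the same variance. For an exponential duration, the two terms have equal expectations. This is an instance of the principle that Poisson arrivals see time averages [25]. Random evaluation times have been used in sampling for a different purpose, the reduction of bias for smooth drifts [23].

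### 3.4. The role of the weights

Let $P$ be a stationary probability measure on $[-1,1]^{\mathbb Z^2}$. Given $t$ and $y$, put
$$g_u(x)=y_ux_u-\tfrac t2x_u^2,\qquad P^{(s)}(dx)\propto\exp\Big(\sum_uw(u-s)g_u(x)\Big)P(dx).\tag{3.5}$$
Thus $P^{(s)}$ is the posterior distribution of the whole picture, as computed from the window at $s$. When $P=P_n$, we have $M_s(t,y)=\int x_s\,dP^{(s)}$.

**Proposition 1.** *Let $y$ be any stationary random field with $\mathbb E|y_0|<\infty$, and let $t\ge0$. For every site $s$,*
$$\sum_{s'\sim s}\mathbb E\,H\big(P^{(s)}\big|P^{(s')}\big)\le\kappa\,\big(\mathbb E|y_0|+t\big).$$

**Notes**

1. The proof cancels the first order effects of opposite shifts of a slowly varying profile. This device comes from the proofs of the Mermin-Wagner theorem [19], in particular Pfister's [21]. Here it is applied to the position of the window.
2. Flat windows do not give nearly equal posteriors. Let $P$ be uniform on the two striped patterns $x_u=\pm(-1)^{u_1}$, and let $y\equiv1$. Then $\int x_s\,dP^{(s)}=\tanh\sum_uw(u)(-1)^{u_1}$. For $w=\mathbf 1_{B_r}$ with $r$ even, this equals $\tanh(2r+1)$ at every site. Each pixel is then nearly certain to lie on a positive stripe.

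### 3.5. The choice of parameters

**Proposition 2.** *Every weight function satisfies $|w(u)-w(u')|\le\kappa/2$ for $u\sim u'$. If $w(u)$ is the probability that the simple random walk started at $u$ visits $0$ before leaving $B_r$, then $\kappa\sim4\pi/\log r$ as $r\to\infty$.*

These weights behave like $1-\log|u|/\log r$. With them, the choices $r=\lceil(\log n)^{1/4}\rceil$ and $m=\lceil(\log\log n)^{1/8}\rceil$ satisfy (3.4), and give $\varepsilon=O((\log\log n)^{-1/48})$. The exponents have not been optimized, and this choice is not meant as practical advice.

The construction does not extend to $\mathbb Z^d$ with $d\ge3$. There the Green function is bounded, so the condition $w(0)=1$ keeps $\kappa$ away from zero.

## 4. The example of pairwise interactions

Let $S=[-1,1]$, with one site terms $\beta x_s$ and pair terms $\beta_jx_sx_{s+j}$ for $\|j\|_\infty=1$. The sufficient condition for consistency obtained in [24] is $\sum_j|\beta_j|<3$. The three examples of this model simulated there have $\sum_j|\beta_j|=4$, $4.8$ and $12$. Assumption **(A)** holds for all values of the coefficients, so Theorems 1 and 2 apply to each of them.

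Consider next the nearest neighbor Ising model on $S=\{-1,1\}$, without external field.

- For the ferromagnet at or above the critical temperature, the Gibbs measure is unique. The algorithm is consistent from pure noise.
- Below the critical temperature, the plus and minus phases are ergodic. Any $t_0>0$ recovers the one that produced the sample.
- For the antiferromagnet at low temperature, the Gibbs measures are the mixtures of two checkerboard phases [1, 11]. Only the equal mixture is stationary. It is therefore recovered from pure noise, despite the phase transition.

## 5. Appendix

### 5.1. Notation and elementary facts

The letter $C$ denotes constants depending only on $\Phi$ and $S$. Two measures are called *$c$-close* if $e^{-c}\pi\le\rho\le e^c\pi$. In that case $|F^\rho_t-F^\pi_t|\le c$, and $\rho_{t,y}$ and $\pi_{t,y}$ are $2c$-close.

At most $Ck$ interacting sets meet both a square of side $k$ and its complement. This gives the first two facts below. The third follows directly from **(A)**.

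**(F1)** If $Q$ is a square of side $k$, every mixture of the measures $\mu_Q(\cdot|z)$ is $Ck$-close to $\pi_Q$.

**(F2)** If a square $R$ is partitioned into squares $Q$ of side $k$, then $\pi_R$ and $\bigotimes_Q\pi_Q$ are $C|R|/k$-close.

**(F3)** The log-densities of these two measures are $C$-Lipschitz in each coordinate.

For random variables $A,B$ and a kernel $K$, put
$$\mathcal H(A|B;K)=\mathbb E\,H\big(\mathcal L(A|B)\,\big|\,K(B,\cdot)\big).$$
Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
$$\mathcal H\Big((A_i)_i\,\Big|\,(B_i)_i;\bigotimes_iK_i\Big)\ge\sum_i\mathcal H(A_i|B_i;K_i).\tag{5.1}$$

### 5.2. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Write $P^{(s)}=e^{L_s-G_s}P$, where $L_s=\sum_uw(u-s)g_u$ and $G_s=\log\int e^{L_s}dP$. Then
$$H\big(P^{(s)}\big|P^{(s')}\big)=\int(L_s-L_{s'})\,dP^{(s)}+G_{s'}-G_s .$$
The variable $G_s$ is integrable. Since $P$ and $y$ are stationary, $\mathbb EG_s$ does not depend on $s$. Moreover,
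$$\sum_{s'\sim s}(L_s-L_{s'})=-\sum_u\Delta w(u-s)\,g_u,\qquad|g_u|\le|y_u|+t.$$
Summing over $s'$ and taking expectations gives the result. $\square$

**Proof of Proposition 2.** Suppose that $u\sim u'$ and $w(u)>w(u')$. The set $E=\{w\ge w(u)\}$ is finite, and
$$w(u)-w(u')\le\sum_{a\in E,\ a'\notin E,\ a\sim a'}\big(w(a)-w(a')\big)=-\sum_{a\in E}\Delta w(a)\le\frac\kappa2 .$$
The last inequality holds because $\sum_a\Delta w(a)=0$.

For the hitting probability, $\Delta w\ge0$ outside the origin and $\Delta w(0)=-4/\Gamma_r$, where $\Gamma_r$ is the expected number of visits to $0$ before the walk started at $0$ leaves $B_r$. Hence $\kappa=8/\Gamma_r$. It is classical that $\Gamma_r\sim(2/\pi)\log r$ (see [15]). $\square$

### 5.3. Proof of Theorem 3

The two lemmas of this section will also be used for Theorem 1. We consider (3.2)–(3.3) on any set of sites containing a finite set $V$, with $T\ge1$ and with $Y_0$ integrable and independent of $(v_j,\xi_j)_{j\ge1}$. The field $b_j$ may be any $[-1,1]$-valued field measurable with respect to
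$$\mathcal F_j=\sigma(Y_0,v_i,\xi_i:1\le i\le j).$$
In the formulas, all vectors are restricted to $V$.

Fix a probability measure $\pi$ on $[-1,1]^V$, write $F=F^\pi$, and set
$$d_j=\mathbb E\Big[\frac\delta2|b_j|^2-F_{t_j}(Y_j)+F_{t_{j-1}}(Y_{j-1})\Big].$$
Let $\gamma_T$ be the centered Gaussian law with covariance $TI$. Let $K(y,\cdot)$ be the law of $TX+\sqrt T\xi$ when $X\sim\pi_{t_0,y}$. Explicitly,
$$K(y,du)=\exp\big(F_{t_m}(y+u)-F_{t_0}(y)\big)\,\gamma_T(du).\tag{5.2}$$

**Lemma 1.** *We have $\displaystyle\mathcal H(U|Y_0;K)\le\sum_{j=1}^md_j+\frac{6T}{\sqrt m}|V|$.*

**Proof.** Condition on $v_1,\dots,v_m$ and on the whole field $Y_0$. Denote the conditional law and expectation by $\mathcal L'$ and $\mathbb E'$, and put $\Theta=D+T$.

Represent the successive noises as the increments of independent Brownian motions $W$, one for each site, between the times $0,\tau_1,\dots,\tau_m,\Theta$. Let $\beta_\theta=b_j$ for $\theta\in(D+(j-1)\delta,D+j\delta]$, and let $\beta_\theta=0$ for $\theta\le D$. The field $b_j$ is known at time $\tau_j\le D+(j-1)\delta$. So $\beta$ is bounded and adapted, and
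$$U=W_\Theta+\int_0^\Theta\beta_\theta\,d\theta .$$
By Girsanov's theorem, $U$ has law $\gamma_\Theta$ under a new probability measure, with respect to which the original one has entropy $\frac12\mathbb E'\int|\beta_\theta|^2d\theta$. This gives Föllmer's bound [8, 16]:
$$H\big(\mathcal L'(U)|\gamma_\Theta\big)\le\frac\delta2\sum_j\mathbb E'|b_j|^2 .$$
Since $\mathbb E'|U|^2\le2|V|(\Theta+T^2)$ and $1\le T\le\Theta$, we also have
$$\mathbb E'\log\frac{d\gamma_\Theta}{d\gamma_T}(U)\le\frac{D}{2T\Theta}\,\mathbb E'|U|^2\le2|V|D .$$
The function $F_{t_m}$ is convex, so $\mathbb E'F_{t_m}(Y_0+U)\ge\mathbb E'F_{t_m}(Y_m)$. With (5.2), these three inequalities give
$$H\big(\mathcal L'(U)|K(Y_0,\cdot)\big)\le\frac\delta2\sum_j\mathbb E'|b_j|^2-\mathbb E'F_{t_m}(Y_m)+F_{t_0}(Y_0)+2|V|D .$$

Take expectations. By convexity of $H$, the left side is at least $\mathcal H(U|Y_0;K)$. Doob's inequality for the martingale $\tau_j-j\delta$ gives $\mathbb ED\le\delta+2\delta\sqrt m\le3T/\sqrt m$. $\square$

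**Lemma 2.** *Fix $j$ and $c\ge0$. Let $\rho$ be a random probability measure which is $c$-close to $\pi$. Suppose that the restriction of $\xi_j$ to $V$ is independent of $(\mathcal F_{j-1},v_j,\rho)$. Let $a$ be the mean of $\rho_{t_{j-1},Z_j}$. Then, for every $\eta>0$,*
$$d_j\le\frac\delta2\,\mathbb E|b_j-a|^2+2c+\frac{2c\sqrt\delta}\eta+|V|\Big(\eta\sqrt\delta+\frac{\eta^2}2\Big).$$

**Proof.** Write $t=t_{j-1}$. Let $\mathcal V^\rho(z)\in[0,|V|]$ be the sum of the coordinate variances under $\rho_{t,z}$. It equals the Laplacian of $F_t^\rho$ at $z$. By Jensen's inequality,
$$F^\rho_{t+\delta}(Y_j)-F^\rho_t(Z_j)=\log\int e^{\delta\langle b_j,x\rangle-\delta|x|^2/2}\,\rho_{t,Z_j}(dx)\ge\frac\delta2\Big(|b_j|^2-|b_j-a|^2-\mathcal V^\rho(Z_j)\Big).$$
Replacing $F^\rho$ by $F$ costs at most $2c$. Therefore
$$d_j\le\frac\delta2\mathbb E|b_j-a|^2+2c+\mathbb E\Big[\frac\delta2\mathcal V^\rho(Z_j)-F_t(Z_j)+F_t(Y_{j-1})\Big].\tag{5.3}$$

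From now on we condition on $\mathcal F_{j-1}$. For a fixed measure $\rho$ and $x\ge0$, put
$$\psi_\rho(x)=\int F^\rho_t(Y_{j-1}+x\zeta)\,\gamma_1(d\zeta),\qquad\psi=\psi_\pi .$$
These functions are convex. Gaussian integration by parts gives
$$\psi_\rho'(x)=x\int\mathcal V^\rho(Y_{j-1}+x\zeta)\,\gamma_1(d\zeta)\in[0,x|V|].\tag{5.4}$$
Since $|\psi_\rho-\psi|\le c$, convexity implies
$$\psi'_\rho(x)\le\frac{\psi_\rho(x+\eta)-\psi_\rho(x)}\eta\le\psi'(x+\eta)+\frac{2c}\eta .\tag{5.5}$$

The variable $\sigma=\sqrt{v_j}$ has tail $e^{-x^2/\delta}$ and density $(2x/\delta)e^{-x^2/\delta}$. Using the tail, we get
$$\mathbb E\big[F_t(Z_j)-F_t(Y_{j-1})\big]=\int_0^\infty\psi'(x)e^{-x^2/\delta}dx .$$
By (5.4) and the independence assumption, the expectation of $\mathcal V^\rho(Z_j)$ given $(\sigma,\rho)$ is $\psi'_\rho(\sigma)/\sigma$. The right side of (5.5) does not involve $\rho$. Using the density of $\sigma$, we get
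$$\frac\delta2\,\mathbb E\mathcal V^\rho(Z_j)\le\int_0^\infty\psi'(x+\eta)e^{-x^2/\delta}dx+\frac{2c\sqrt\delta}\eta .$$
By (5.4), the second of these two integrals exceeds the first by at most
$$|V|\int_\eta^\infty x\Big(e^{-(x-\eta)^2/\delta}-e^{-x^2/\delta}\Big)dx=|V|\Big(\frac{\eta\sqrt{\pi\delta}}2+\int_0^\eta xe^{-x^2/\delta}dx\Big)\le|V|\Big(\eta\sqrt\delta+\frac{\eta^2}2\Big).$$
Inserting this in (5.3) proves the lemma. $\square$

**Proof of Theorem 3.** Apply Lemma 2 with $\rho=\pi$, $c=0$ and $a=b_j$, and let $\eta\to0$. We get $d_j\le0$ for every $j$, and Lemma 1 gives the result. $\square$

### 5.4. Proof of Theorem 1

Put $k=m^2$ and $Q=\{0,\dots,k-1\}^2$. This square is used only in the analysis. Proposition 2 gives $1=w(0)\le(r+1)\kappa/2$. Since $k\kappa\le1$, we have $k\le r$, and so $Q\subset B_r$.

We first show that $P_n$ nearly satisfies the Gibbs equation in $Q$, by Besag's coding argument [3]. Let $\bar P=P_n\mu_Q$ be obtained from $P_n$ by redrawing $x_Q$ from $\mu_Q(\cdot|x_{Q^c})$. For $\alpha\in\mathbb N^{B_r}$, write $x^\alpha=\prod_ux_u^{\alpha_u}$ and $|\alpha|=\sum_u\alpha_u$. Define
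$$\Xi=\sup_\alpha\,2^{-|\alpha|}\Big|\int x^\alpha\,d(P_n-\bar P)\Big|.$$

**Lemma 3.** *We have $\mathbb P(\Xi>n^{-1/2})\le Cn^{-3}$.*

**Proof.** Fix $\alpha$. The function $f=x^\alpha-\mu_Q(x^\alpha|\cdot)$ is bounded by $2$ and depends only on the coordinates in $B_{r+o}$. We have
$$\int x^\alpha\,d(P_n-\bar P)=n^{-2}\sum_{a\in J_n}f(\tilde X_{a+\cdot}).$$
The sites $a$ with $a+B_{r+o}\not\subset J_n$ contribute at most $Cr/n$.

Split the other sites into residue classes modulo $p=2(r+o)+1$. Within a class, the squares $a+B_{r+o}$ are disjoint, and $f(X_{a+\cdot})$ is centered given the values of $X$ outside $a+Q$. The terms of a class thus form a bounded martingale difference sequence, in any order. By Azuma's inequality, the $L^8$ norm of their sum is at most $C$ times the square root of their number. Summing over the $p^2$ classes and using the Cauchy-Schwarz inequality, we get
$$\Big\|\int x^\alpha\,d(P_n-\bar P)\Big\|_8\le\frac{Cr}n .$$
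Therefore
$$\mathbb E\,\Xi^8\le\sum_\alpha2^{-8|\alpha|}(Cr/n)^8\le2^{|B_r|}(Cr/n)^8 .$$
Since $|B_r|\le\log n$, Markov's inequality gives the result. $\square$

For the rest of the proof we fix a sample with $\Xi\le n^{-1/2}$. Expectations now refer to the randomness of the algorithm.

**Lemma 4.** *For each $j$, there is a random measure $\rho$ satisfying the assumptions of Lemma 2 with $V=Q$, $\pi=\pi_Q$ and $c=Ck$, such that*
$$\mathbb E(b_{j,s}-a_s)^2\le CT\Big(k^3\kappa+\frac{r^2}{\log n}\Big),\qquad s\in Q.$$

**Proof.** We use the notation (3.5) with $P=P_n$, $y=Z_j$ and $t=t_{j-1}$. The field $y$ is stationary, and (3.2) gives $\mathbb E|y_0|+t\le CT$. Put
$$G^{\rm out}=\exp\Big(\sum_{u\notin Q}w(u)g_u\Big),\qquad G=G^{\rm out}\exp\Big(\sum_{u\in Q}g_u\Big).$$

Let $\rho$ be the marginal on $Q$ of the probability measure proportional to $G^{\rm out}\bar P$. Since $G^{\rm out}$ does not depend on $x_Q$, the measure $\rho$ is a mixture of the measures $\mu_Q(\cdot|z)$. It is therefore $Ck$-close to $\pi_Q$ by (F1). It depends on $Z_j$ only through the coordinates outside $Q$, so the independence assumption of Lemma 2 holds. Finally,
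$$a_s=\frac{\int x_sG\,d\bar P}{\int G\,d\bar P}.$$

We pass from $b_{j,s}=\int x_s\,dP^{(s)}$ to $a_s$ through the two quantities
$$b'_s=\int x_s\,dP^{(0)},\qquad b''_s=\frac{\int x_sG\,dP_n}{\int G\,dP_n}.$$

- *Moving the window.* Join $0$ to $s$ by a path with at most $2k$ steps. The triangle inequality for total variation, Pinsker's inequality and Proposition 1 give
$$\mathbb E(b_{j,s}-b'_s)^2\le Ck^2\kappa T.$$

- *Raising the weights to one on $Q$.* Proposition 2 gives $1-w\le k\kappa$ on $Q$. The exponents defining $b'_s$ and $b''_s$ thus differ by at most $A'=k\kappa\sum_{u\in Q}(|y_u|+t)$. Along the linear interpolation of these exponents, the derivative of the mean of $x_s$ is a covariance bounded by $A'$. Hence $|b'_s-b''_s|\le\min(2,A')$, and
$$\mathbb E(b'_s-b''_s)^2\le2\,\mathbb EA'\le Ck^3\kappa T.$$

- *Replacing $P_n$ by $\bar P$.* Put $A=\sum_{u\in B_r}(|y_u|+t)$, so that $G\ge e^{-A}$. The power series $G=\sum_\alpha c_\alpha x^\alpha$ satisfies $\sum_\alpha|c_\alpha|2^{|\alpha|}\le e^{2A}$. The same bound holds for $x_sG$ with an extra factor $2$. Hence
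$$|b''_s-a_s|\le\frac{|\int x_sG\,d(P_n-\bar P)|+|\int G\,d(P_n-\bar P)|}{\int G\,dP_n}\le3\,\Xi\,e^{3A}.$$
Since $\mathbb EA\le CTr^2$, Markov's inequality gives
$$\mathbb E(b''_s-a_s)^2\le9n^{-1/2}+4\,\mathbb P(12A>\log n)\le\frac{CTr^2}{\log n}.$$

Adding the three estimates proves the lemma. $\square$

**Proof of Theorem 1.** Let $R$ be a square whose side is a multiple of $k$. Partition it into translates $Q'$ of $Q$, and take $\pi=\bigotimes_{Q'}\pi_{Q'}$. Then $F^\pi$ is a sum over these squares, and so is $d_j$. By stationarity, all the squares contribute equally to $d_j$. Lemmas 2 and 4, with $\eta=k^{-1/2}$, give
$$\frac{d_j}{|R|}\le C\delta T\Big(k^3\kappa+\frac{r^2}{\log n}\Big)+C\Big(\frac1k+\sqrt{\frac\delta k}\Big).$$
Recall that $T=m^{1/3}$, $\delta=m^{-2/3}$ and $k=m^2$. Lemma 1 yields
$$\mathcal H(U_R|Y_{0,R};K)\le C\varepsilon|R|.\tag{5.6}$$

We next account for the map $\chi$. For $x\in S$, let $q(x,\cdot)$ be the $\lambda$-density of $\chi(x+\zeta/\sqrt T)$, where $\zeta$ is standard Gaussian. We claim that for $x'\in S$ and $L\ge0$,
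$$\int q(x,x')\,e^{L|x-x'|}\,\lambda(dx)\le\exp\big(Ce^{2L}/\sqrt T\big).\tag{5.7}$$
If $S$ is finite, this holds because $q(x,x')\le C/\sqrt T$ for $x\ne x'$. If $S=[-1,1]$, then $q$ is a transition density of reflected Brownian motion, so it is symmetric. As $\chi$ is $1$-Lipschitz, the integral is at most $\mathbb Ee^{L|\zeta|/\sqrt T}\le(2e^{L^2/2})^{1/\sqrt T}$. This proves (5.7).

By (F3), the log-density of $\pi_{t_0,y}$ is $(C+|y_s|)$-Lipschitz in $x_s$. By (5.7), the image of $K(y,\cdot)$ under $u\mapsto\chi(u/T)$ is therefore at most
$$\exp\Big(CT^{-1/2}\sum_{s\in R}e^{2|y_s|}\Big)\,\pi_{t_0,y}.$$
Relative entropy does not increase under a measurable map, and $\mathbb Ee^{2|Y_{0,s}|}\le C$. For a finite set $V$, write $K_V$ for the kernel $y\mapsto(\pi_V)_{t_0,y}$. Using (5.6), and then (F2) to replace $\pi$ by $\pi_R$, we obtain
$$\mathcal H(X^*_R|Y_{0,R};K_R)\le C\varepsilon|R|.\tag{5.8}$$

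Let $N(x,\cdot)$ be the law of $t_0x+\sqrt{t_0}\,\xi$, and put $\Pi_V(dx,dy)=\pi_V(dx)N(x,dy)$. Under $\Pi_V$, the law of $x$ given $y$ is $K_V(y,\cdot)$. The chain rule gives
$$H\big(\mathcal L(X^*_V,Y_{0,V})\,\big|\,\Pi_V\big)=H\big((P_n)_VN\,\big|\,\pi_VN\big)+\mathcal H(X^*_V|Y_{0,V};K_V).\tag{5.9}$$
We have $H(N(x,\cdot)|N(x',\cdot))=t_0|x-x'|^2/2\le2t_0|V|$. By joint convexity, the first term on the right side of (5.9) is at most $2t_0|V|$.

Take $V=R$ and keep only the first marginal on the left side. With (5.8), this gives
$$H(\nu^*_R|\pi_R)\le(2t_0+C\varepsilon)|R|.$$
Letting $R$ grow and using Lemma 3 completes the proof. $\square$

### 5.5. Proof of Theorem 2

Under (3.4), the assumptions of Theorem 1 hold for large $n$, and $\varepsilon=\varepsilon_n\to0$. By Lemma 3 and the Borel-Cantelli lemma, almost surely the bound of Theorem 1 and inequality (5.8) hold for all large $n$.

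**First part.** We have $h(\nu_n^*)\to0$. Let $\Lambda$ be a square of side $\ell$. Partition a large square into translates of $\Lambda$, and use (F2), superadditivity and stationarity. This gives
$$H\big((\nu_n^*)_\Lambda\,\big|\,\pi_\Lambda\big)\le\ell^2h(\nu_n^*)+C\ell .$$
Relative entropy is weakly lower semicontinuous. So every cluster point $\nu$ satisfies $H(\nu_\Lambda|\pi_\Lambda)\le C\ell$ for all $\ell$. It is stationary with $h(\nu)=0$, and (2.1) gives $\nu\in\mathcal G(\Phi)$. The last assertion follows by compactness.

**Second part.** By the ergodic theorem, $P_n\to\mu$ weakly, almost surely. The joint laws of $(X^*,Y_0)$ are stationary and tight. Let $(X^\infty,Y^\infty)$ be distributed according to one of their cluster points. Then $Y^\infty$ has law $\mu N$, and we must show that $X^\infty$ has law $\mu$.

Fix a square $\Lambda$ of side $\ell$. Apply (5.8) to a square $R$ whose side is a multiple of $k\ell$. By (F2), (5.1) and stationarity,
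$$\mathcal H(X^*_\Lambda|Y_{0,\Lambda};K_\Lambda)\le C\ell^2\varepsilon_n+C\ell .$$

Consider the other term of (5.9). For a probability measure $\rho$ on $S^\Lambda$, the measure $\rho N$ has density $\exp F^\rho_{t_0}$ with respect to $\gamma_{t_0}$. The value $F^\rho_{t_0}(y)$ is weakly continuous in $\rho$, and its absolute value is at most $\sum_{s\in\Lambda}(|y_s|+1)$. Let $\mu'$ be the marginal of $\mu$ on $\Lambda$. Dominated convergence and (F1) give
$$H\big((P_n)_\Lambda N\,\big|\,\pi_\Lambda N\big)\longrightarrow H(\mu'N\,|\,\pi_\Lambda N)\le C\ell .$$

By (5.9) and lower semicontinuity, $H(\mathcal L(X^\infty_\Lambda,Y^\infty_\Lambda)|\Pi_\Lambda)\le C\ell$. The chain rule in the other order gives
$$\mathcal H(Y^\infty_\Lambda|X^\infty_\Lambda;N)\le C\ell .$$
The kernel $N$ is a product over sites. So, if $\Lambda'$ is a square whose side $\ell'$ divides $\ell$, then (5.1) and stationarity give
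$$\mathcal H(Y^\infty_{\Lambda'}|X^\infty_{\Lambda'};N)\le C\ell'^2/\ell .$$
Letting $\ell\to\infty$ shows that the left side is zero. Thus $\mathcal L(X^\infty)N$ and $\mu N$ agree on every square.

Since $t_0>0$ and Gaussian characteristic functions do not vanish, it follows that $\mathcal L(X^\infty)=\mu$. Hence $\nu_n^*\to\mu$ weakly. The bound on $h(\nu_n^*)$ follows from Theorem 1. $\square$
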